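# Inline ZFP Compression without Error Accumulation for Damped Difference Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a simulation is recompressed after each of $T$ time steps, the known error bounds for ZFP grow at least linearly in $T$ unless the scheme is a strict contraction. We remove this growth deterministically, without changing ZFP, by adding a fixed combination of the errors of earlier blocks to each block before it is compressed.

Consider an explicit constant-coefficient scheme on a periodic $N^d$ grid whose amplification matrix has spectral radius at most one at all frequencies and less than one at some frequency. For any forcing and any $T$, the compressed run stays within $\Delta$ of the exact run in the maximum norm. Each block needs only a constant number of bits more than ZFP needs to store that block of the exact solution down to bit plane $\Delta$. An auxiliary buffer adds $O(N^{-1}\log T)$ bits per value. For polynomially long runs, and with a larger buffer, the result extends to stable dissipative schemes with piecewise smooth coefficients and boundaries. At small tolerances it also covers nonlinear schemes whose linearizations are of this kind.

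We then determine the memory that any deterministic algorithm needs to follow all forced trajectories of a power-bounded constant-coefficient scheme that stay in the unit ball. At root-mean-square accuracy $\varepsilon$, it is $r\log_2(1/\varepsilon)+\nu\log_2T+O(1+N^{-1}\log T)$ bits per grid point. Here $r$ counts the unknowns per point and $\nu$ the undamped wave families. Arithmetic is assumed exact apart from compression.

## 1. Introduction

Large grid-based simulations are often limited less by arithmetic than by the storage and movement of their state. Lossless compression recovers little on floating-point fields, so attention has turned to lossy formats such as ZFP [11], which codes blocks of $4^d$ values separately. Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [5] bounded the error of one ZFP compression. Their goal was *inline* compression, in which the state is decompressed, advanced, and recompressed at every step. They asked for an analysis of the propagated error and for fixed rate bounds that reflect the smoothness of the data.

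Fox et al. [7] bounded the inline error by summing the errors of the individual steps. For a stable scheme that is not a strict contraction, this sum grows at least linearly with the number of steps $T$. Linear growth does occur (Section 7.1), and offsetting it takes $\log_2T$ additional bit planes.

Several remedies are known. The bias of ZFP can be reduced under a statistical model of the data [8]. For the heat equation, stochastic rounding leaves an expected error that is essentially bounded in two or more dimensions, though not in one [3]. The state can be widened [1], or accompanied by error registers that shape the noise in time [13]. Deterministic bounds that are uniform in time are known for the simple random walk on lattices and tori, through rotor-routers [2] and quasirandom load balancing [9]. These are the closest earlier results of the kind proved here. They store a rotor or a residual at every vertex or edge, and they use properties of that particular positive kernel.

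This paper shows that accumulation can be avoided for a broad class of schemes, and identifies exactly when this is possible for power-bounded schemes with constant coefficients. There are three main results.

1. Suppose that a constant-coefficient scheme satisfies the von Neumann condition and damps all components at a single frequency. Then inline compression costs only a constant number of bits per block more than compressing the exact solution once, apart from a boundary buffer (Corollary 5.2). This holds in the maximum norm, for all $T$, and in the fixed rate mode.
2. The same holds for polynomially stable schemes with slowly varying, uniformly damped coefficients, over times polynomial in the scale of variation (Theorem 5.1). Blocks near boundaries and interfaces join the buffer. Nonlinear terms are allowed at small tolerances.
3. For a power-bounded constant-coefficient scheme with arbitrary forcing, each undamped wave family forces every deterministic algorithm to spend $\log_2T$ further bits per grid point. In the root-mean-square norm this is sharp up to a constant and the buffer (Theorem 6.2).

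Passing quantization errors to neighbors is the idea behind error diffusion [6] and sigma-delta modulation [4]. What is new here is to match the filter to the undamped frequencies of a time-stepping scheme, to wrap it around an unmodified block compressor, and to prove the resulting bounds. Our lower bound uses volume counting of the kind familiar from control under communication constraints [16]. An accumulation effect for sums of independent Gaussian sources was proved in [17].

Section 2 describes ZFP and the new encoder, and Section 3 collects definitions and lemmas. Section 4 follows the error of one compression through later time steps. Section 5 gives the inline bounds, Section 6 the optimal storage bounds, and Section 7 examples.

## 2. ZFP Compression with Carries

Throughout, $\log=\log_2$, $T\ge2$, and $\|\cdot\|$ denotes the maximum norm or its induced operator norm. The grid is $\Omega=(\mathbb Z/N\mathbb Z)^d$, where $4$ divides $N$. A state has $r$ components at each point. The components are compressed separately, and we suppress the component index when speaking of blocks.

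### 2.1. The ZFP algorithm

We use ZFP as described in [5, 12], with unlimited working precision and no exponent overflow or underflow. Truncation of the bit stream is then the only loss. The zero block costs one bit. A block $y\in\mathbb R^{4^d}$ with $2^e\le\|y\|<2^{e+1}$ is coded as follows.

- *Step 1.* A header of $b_e+1$ bits records $e$.
- *Step 2.* The block is transformed to $c=L^{\otimes d}y$, where
$$L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad \|L\|=1,\quad\|L^{-1}\|=\frac{15}4 .$$
The coefficients are indexed by $\alpha\in\{0,1,2,3\}^d$ and listed in order of nondecreasing $|\alpha|=\sum_i\alpha_i$.
- *Step 3.* Up to a common sign, each coefficient is written in negabinary as $\sum_{p\le e+2}d_p(-2)^p$. The digits with index $p$ form the *bit plane* $2^p$. A number whose leading one lies in that plane has modulus at least $2^p/3$.
- *Step 4.* The planes are emitted from the top. Let $n_p(y)$ be the last position in the list that has a one in plane $2^p$ or higher, or $0$ if there is none. Plane $2^p$ takes one bit for each of the first $n_p$ positions, one test bit for each one beyond position $n_{p+1}$, and a closing test bit if $n_p<4^d$. The first one in position $4^d$ is implied and is not written.
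- *Step 5.* The stream stops after a prescribed plane (fixed accuracy) or after a prescribed number of bits (fixed rate).

We write $Z(y)$ for the decompressed block. For a power of two $\Delta$, let $B(y,\Delta)$ be the length of the stream through plane $\Delta$. Step 4 gives
$$0\le B(y,\Delta)-\sum_{p=\log\Delta}^{e+2}\min\{n_p(y)+1,\,4^d\}\le4^d+b_e+1, \tag{2.1}$$
where the sum is empty for $y=0$.

### 2.2. The carry encoder

Define shifts by $(S^sx)(j)=x(j-s)$. A real Laurent polynomial $P(z)=\sum_sP_sz^s$ in $d$ variables acts on grid functions as $P(S)$, which we also denote by $P$. Put $|P|_1=\sum_s|P_s|$.

**Definition 2.1.** A *carry filter* is a real scalar Laurent polynomial $H(z)=\sum_sh_sz^{4s}$ in which $h_0=1$ and every other exponent is lexicographically positive.

An example is $(1-z_1^4)^3$. Products of carry filters are carry filters.

Index the blocks by $\mathcal I=\{0,\dots,N/4-1\}^d$. The *carry encoder* depends on a carry filter $H$, a set $U\subset\mathcal I$, and a buffer step $\delta>0$. It encodes a state $v$ as follows.

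- *Step 1.* Visit the blocks in lexicographic order. At block $b$, form
$$y_b=v_b+\sum_{s\ne0,\ b-s\in\mathcal I}h_su_{b-s}$$
and store $y_b$ with ZFP. Put $\eta_b=Z(y_b)-y_b$. Set $u_b=\eta_b$ if $b\in U$, and $u_b=0$ otherwise.
- *Step 2.* Form the *buffer*
$$\theta_b=u_b-\eta_b+\sum_{s:\ b-s\notin\mathcal I}h_su_{(b-s)\bmod N/4},$$
and store it rounded to multiples of $\delta$.

The decoded state $\hat v$ is the sum of the ZFP array and the stored buffer. Since $Z(y)+\theta=v+Hu$, we have
$$\hat v=v+Hu+\zeta,\qquad\|\zeta\|\le\delta/2,\qquad\|\theta\|\le|H|_1\|\eta\|, \tag{2.2}$$
and $u$ is supported on $U$. The buffer vanishes except on the blocks outside $U$ and on $O(N^{d-1})$ entries next to the faces of the grid. The work added to ZFP is a bounded number of operations per value.

## 3. Preliminary Notation, Definitions, and Lemmas

We write $|\cdot|$ for the spectral norm of a matrix, $\rho(\cdot)$ for its spectral radius, and $\mathbb T^d$ for the set of $z\in\mathbb C^d$ with all $|z_i|=1$. The letter $C$ denotes constants that depend only on the fixed parameters of the scheme. They never depend on $N$, $T$, the tolerance, the data, or the scale $R$ introduced below.

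If a matrix Laurent polynomial $P$ has exponents in $[-n,n]^d$, then Parseval's identity and the Cauchy–Schwarz inequality give
$$\|P(S)\|\le C(1+n)^{d/2}\max_{\mathbb T^d}|P(z)|. \tag{3.1}$$

### 3.1. Stability of the bit count

**Lemma 3.1.** *Let $\Delta$ be a power of two.*

*(i) If the stream of $y$ contains all planes down to $\Delta$, then $\|Z(y)-y\|\le(15/4)^d\Delta$.*

*(ii) If $\|y'-y\|\le\Delta$ and $g\ge0$ is an integer, then*
$$B(y',2^{-g}\Delta)\le B(y,\Delta)+4^d(g+4)+b_e+1 .$$

*Proof.* The planes below $\Delta$ have total weight $\Delta$, so each coefficient is recovered to within $\Delta$. Applying the inverse transform gives (i), as in [5].

For (ii), let $2^p\ge\Delta$, and suppose that plane $2^{p+3}$ occurs in the stream of $y'$. Then $\|y'\|\ge2^{p+1}$, so $\|y\|\ge2^p$ and plane $2^p$ occurs in the stream of $y$.

If a coefficient $c_i'$ has a one in plane $2^{p+3}$ or higher, then $|c_i|\ge 2^{p+3}/3-\Delta>2^p$. Hence $c_i$ has a one in plane $2^p$ or higher, and $n_{p+3}(y')\le n_p(y)$. The terms of the sum in (2.1) for $y'$ that come from planes $8\Delta$ and higher are therefore bounded by the sum for $y$. At most $g+3$ terms remain, each at most $4^d$. $\square$

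### 3.2. Filters and matrix powers

**Lemma 3.2.**

*(i) Every nonzero real Laurent polynomial divides a carry filter.*

*(ii) Let $a(z)$ be a real $r\times r$ Laurent polynomial with $\rho(a(z))\le1$ on $\mathbb T^d$ and $\rho(a(z_0))<1$ at some $z_0\in\mathbb T^d$. Then some carry filter $q$ satisfies $|q(z)|\le C(1-\rho(a(z)))$ on $\mathbb T^d$.*

*Proof.* (i) Given $P$, take the product of $P(\omega_1z_1,\dots,\omega_dz_d)$ over all fourth roots of unity $\omega_1,\dots,\omega_d$. This device is standard in filter design [14]. The product is real and nonzero. It is invariant under the same substitutions, so all its exponents lie in $4\mathbb Z^d$. Divide it by its lexicographically least term.

(ii) Let $P(z)=\det(I-a(z)\otimes a(z^{-1}))$. On $\mathbb T^d$ this equals $\prod_{i,j}(1-\lambda_i\bar\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $a(z)$. Thus $P(z_0)\neq0$ and $|P(z)|\le2^{r^2}(1-\rho(a(z)))$. Now apply (i). $\square$

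**Lemma 3.3.** *Let $a$ be an $r\times r$ matrix with $|a|\le M$. Let $\chi$ be a monic polynomial of degree at most $r$ whose roots have modulus at most $\rho\le1$, and suppose that $\chi(a)W=0$. Then for integers $p\ge0$ and $n\ge1$,*
$$(1-\rho)^p\,|a^nW|\le C(r,M,p)\,n^{r-1-p}\,|W| .$$

*Proof.* We may replace $\lambda^n$ by its Newton interpolation polynomial at the roots of $\chi$. The divided difference of order $i$ has modulus at most $\binom ni\rho^{n-i}$. For $n\ge r$ this gives $|a^nW|\le Cn^{r-1}\rho^{n-r+1}|W|$, and $(1-\rho)^p\rho^{n-r+1}\le Cn^{-p}$. The case $n<r$ is immediate. $\square$

### 3.3. Difference schemes

Let $G_t$ be the map that advances the state from time $t$ to time $t+1$. Let $x_0,\dots,x_T$ be a reference trajectory, normally the uncompressed run. We approximate $G_t$ near $x_t$ by a linear operator
$$(A_tv)(j)=\sum_{|s|_\infty\le w}a_{t,s}(j)\,v(j-s),\qquad|a_{t,s}(j)|\le M,$$
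with real $r\times r$ coefficients. Put
$$\Phi(t,k)=A_{t-1}\cdots A_k,\qquad\Phi(t,t)=I,\qquad\Gamma=\max_{t\le T}\sum_{k=0}^t\|\Phi(t,k)\| .$$

The fixed parameters are $d$, $r$, $w$, $M\ge1$, $\sigma\ge0$, $\kappa\ge1$, and a carry filter $q$. They determine
$$\gamma=r+d+2\sigma+3,\qquad m=\lceil(\sigma+2)\kappa\gamma\rceil,\qquad Q=q^{r+d},\qquad H=Q^m. \tag{3.2}$$
We make two assumptions.

- **(A1)** $\|\Phi(t,k)\|\le M(1+t-k)^\sigma$ for $0\le k\le t\le T$.
- **(A2)** $\|G_t(x_t+v)-x_{t+1}-A_tv\|\le\Delta/(4\Gamma)$ for $t<T$ and $\|v\|\le\Delta$.

Stability in $\ell^2$ implies (A1) with $\sigma=d/2$, because a row of $\Phi(t,k)$ has $O((1+t-k)^d)$ nonzero entries. For a linear scheme with arbitrary forcing and its exact trajectory, the left side of (A2) is zero.

Let $R\in[1,\infty]$ be the scale, in grid units, on which the coefficients vary. We write $\nabla^\alpha$ for spatial differences.

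**Definition 3.4.** A point $(t,j)$ is *regular* if both of the following hold.

- **(R1)** For every $s$, we have $|\nabla^\alpha a_{t,s}(j)|\le MR^{-|\alpha|}$ for $1\le|\alpha|\le m$, and $|a_{t+1,s}(j)-a_{t,s}(j)|\le M/R$ if $t+1<T$.
- **(R2)** There is a real $a(z)=\sum_{|s|_\infty\le w}a_sz^s$ with $|a_s-a_{t,s}(j)|\le M/R$ for every $s$, and with $\rho(a(z))\le1-|q(z)|/M$ on $\mathbb T^d$.

A block is *clear at time $k$* if $(t,j)$ is regular whenever $k\le t\le k+R$, $t<T$, and $j$ is within distance $R$ of the block.

A symbol is dissipative in the sense of Kreiss [10] if $\rho(a(e^{i\xi}))\le1-c|\xi|^{2\mu}$ on $[-\pi,\pi]^d$ for some $c>0$ and some integer $\mu\ge1$. Such a symbol satisfies the inequality in (R2) with $q=(1-z_1^4)^{2\mu}$ and a suitable $M$.

## 4. Error Analysis of an Individual Compression

By (2.2), the error committed at time $k$ is essentially $Q^mu$. We show that its effect decays summably in time.

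The proof freezes the coefficients over a short window of $n$ steps, during which one factor $Q$ gains a factor $1/n$. It then distributes the $m$ factors over consecutive windows. This creates commutators, so we put $\operatorname{ad}(X)=XQ-QX$. Right multiplication by $Q$ is the sum of two commuting maps, namely $\operatorname{ad}$ and left multiplication by $Q$. Therefore
$$XQ^i=\sum_{l=0}^i\binom il\,Q^{i-l}\operatorname{ad}^l(X). \tag{4.1}$$

In this section (A1) holds, $k$ is fixed, and $U$ is a set of blocks that are clear at time $k$. Let $w_Q$ be the stencil radius of $Q$, and put $w'=w+mw_Q$.

### 4.1. One window

**Lemma 4.1.** *There is a constant $n_0$ with the following property. Suppose that $n\ge n_0$, $n^\gamma\le R$, $k\le k'\le k+(m-1)n$, and $k'+n\le T$. Put $X=\Phi(k'+n,k')$. If $v$ is supported within distance $mw'n$ of $U$, then*
$$\|\operatorname{ad}^l(X)\,Qv\|\le Cn^{-l-1}\|v\|,\qquad0\le l<m .$$
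*Moreover, $\operatorname{ad}^l(X)Qv$ is supported within distance $w'n$ of the support of $v$.*

*Proof.* The operator $\operatorname{ad}^l(X)Q$ has stencil radius at most $wn+(l+1)w_Q\le w'n$, which proves the last statement. Below we use (R1) and (R2) only at times in $[k,k+mn]$ and within distance $Cn$ of $U$. For $n_0$ large we have $\max(C,m)\,n\le n^\gamma\le R$, so all these points are regular.

*The case $l=0$.* Fix a point $j$ within distance $w'n$ of the support of $v$. Let $a$ be given by (R2) at $(k',j)$. Apply Lemma 3.3 with the characteristic polynomial of $a(z)$ and $W=I$, first for $p=r+d$ and then for $p=0$. Together with (3.1), this gives
$$\|a(S)^nQ\|\le C/n,\qquad\|a(S)^i\|\le Cn^{r-1+d/2}\quad(0\le i\le n).$$
We also have the telescoping identity
$$X-a(S)^n=\sum_{i=0}^{n-1}a(S)^{n-1-i}\,\bigl(A_{k'+i}-a(S)\bigr)\,\Phi(k'+i,k').$$
The value of a summand at $j$ involves only those rows of the middle factor that lie within distance $wn$ of $j$. By (R1) and (R2), their entries are at most $Cn/R$. Using (A1) for the last factor, we obtain
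$$|(XQv)(j)|\le C\bigl(n^{-1}+n^{r+1+d/2+\sigma}R^{-1}\bigr)\|v\|\le Cn^{-1}\|v\| .$$

*The case $l\ge1$.* Since $Q$ has constant scalar coefficients, any matrix function $f$ satisfies
$$\operatorname{ad}(fS^s)=\sum_{s'}Q_{s'}\,\bigl(f-f(\cdot-s')\bigr)S^{s+s'} .$$
Hence the coefficients of $\operatorname{ad}^i(A_t)$ are bounded combinations of differences of order $i$ of the coefficients of $A_t$. By (R1), they are at most $CR^{-i}$ in the region considered.

By the Leibniz rule, $\operatorname{ad}^l(X)$ is a sum of $n^l$ products. In each product, at most $l$ factors $A_t$ are replaced by commutators whose orders add up to $l$. The remaining factors form at most $l+1$ propagators. When such a product is applied to $Qv$, every intermediate vector is supported within distance $Cn$ of $U$. Thus
$$\|\operatorname{ad}^l(X)Qv\|\le Cn^{l+\sigma(l+1)}R^{-l}\|v\|\le C\bigl(n^{1+2\sigma}/R\bigr)^l\|v\|\le Cn^{-2l}\|v\| .$$
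Since $2l\ge l+1$, the lemma follows. $\square$

### 4.2. Several windows

**Proposition 4.2.** *Let $T\le R^\kappa$. If $u$ is supported on $U$, then*
$$\|\Phi(t,k)Hu\|\le C(1+t-k)^{-2}\|u\|,\qquad k\le t\le T .$$

*Proof.* Put $\ell=t-k$ and $n=\lfloor\ell^{1/(\kappa\gamma)}\rfloor$, so that $n^\gamma\le\min(\ell,R)$. If $n<\max(n_0,m)$, then $\ell$ is bounded and (A1) suffices. Otherwise $mn\le\ell$, and Lemma 4.1 applies.

We prove by induction on $i=0,\dots,m$ that
$$\|\Phi(t,k')Q^iv\|\le C\ell^\sigma n^{-i}\|v\| \tag{4.2}$$
whenever $k\le k'\le k+(m-i)n$ and $v$ is supported within distance $(m-i)w'n$ of $U$. For $i=0$ this is (A1).

For $i\ge1$, put $X=\Phi(k'+n,k')$ and $v_l=\operatorname{ad}^l(X)Qv$. By (4.1),
$$\Phi(t,k')Q^iv=\sum_{l=0}^{i-1}\binom{i-1}l\,\Phi(t,k'+n)\,Q^{i-1-l}v_l .$$
The time $k'+n$ and the support of $v_l$ meet the conditions of (4.2) with $i-1-l$ in place of $i$. By Lemma 4.1, each term is at most $C\ell^\sigma n^{-(i-1-l)}n^{-l-1}\|v\|$. This proves (4.2).

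Finally, take $i=m$ and $k'=k$. By the choice of $m$, we have $\ell^\sigma n^{-m}\le C\ell^{-2}$. $\square$

## 5. Error Bounds for Inline Compression

The inline run starts from $v_0=x_0$. At time $t$ it encodes $v_t$ with the carry encoder, using the filter $H$ of (3.2), a set $U_t$, and the buffer step $\Delta/(2\Gamma)$. It then sets $v_{t+1}=G_t(\hat x_t)$, where $\hat x_t$ is the decoded state.

In the fixed rate mode, earlier errors can make a block harder to compress and so enlarge later errors. Lemma 3.1(ii) controls this feedback.

**Theorem 5.1.** *There is an integer $g\ge0$, depending only on $d,r,w,M,\sigma,\kappa$, and $q$, for which the following holds with $C_0=4^d(g+4)+b_e+1$.*

*Let $\Delta$ be a power of two, let $T\le R^\kappa$, and assume (A1) and (A2). Let $U_t$ be any set of blocks that are clear at time $t$. Suppose that ZFP stops block $b$ at time $t$ either*

*(a) after plane $2^{-g}\Delta$, or*

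*(b) after a number of bits that is at least $B(x_{t,b},\Delta)+C_0$.*

*Then*
$$\|\hat x_t-x_t\|\le\Delta\qquad\text{for all }0\le t\le T .$$
*In case (a), the block occupies at most $B(x_{t,b},\Delta)+C_0$ bits. The buffer has at most $CN^{d-1}+r4^d\,|\mathcal I\setminus U_t|$ entries, each of $\lceil\log(\Gamma+2)\rceil\le C\log T$ bits.*

*Proof.* By Proposition 4.2, there is a constant $\Lambda\ge|H|_1$ such that
$$\sum_{k=0}^t\|\Phi(t,k)Hu_k\|\le\Lambda\max_k\|u_k\| \tag{5.1}$$
whenever each $u_k$ is supported on $U_k$. Choose $g$ so that $\tau:=(15/4)^d2^{-g}\Delta\le\Delta/(4\Lambda)$. We show by induction on $t$ that all block errors at time $t$ are at most $\tau$, and that $\|\hat x_t-x_t\|\le\Delta$.

Assume both statements for all earlier times. By (A2), for $1\le k\le t$ we have $v_k-x_k=A_{k-1}(\hat x_{k-1}-x_{k-1})+\varphi_k$ with $\|\varphi_k\|\le\Delta/(4\Gamma)$. Combining this with (2.2) gives
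$$v_t-x_t=\sum_{k<t}\Phi(t,k)Hu_k+\sum_{k<t}\Phi(t,k)\zeta_k+\sum_{k=1}^t\Phi(t,k)\varphi_k. \tag{5.2}$$
Each of the three sums has norm at most $\Delta/4$.

Now go through the blocks at time $t$ in order. If the earlier blocks have errors at most $\tau$, then the input to ZFP satisfies
$$\|y_b-x_{t,b}\|\le\tfrac34\Delta+|H|_1\tau\le\Delta .$$
By Lemma 3.1(ii), $B(y_b,2^{-g}\Delta)\le B(x_{t,b},\Delta)+C_0$. This is the stated bit count in case (a). In case (b), it shows that the stream contains all planes down to $2^{-g}\Delta$. In both cases, Lemma 3.1(i) gives $\|\eta_b\|\le\tau$.

The error $\hat x_t-x_t$ is given by (5.2) with the term $k=t$ included in the first two sums. It is therefore at most $3\Delta/4$, which completes the induction.

Finally, $\|\theta\|\le\Delta/4$ by (2.2). Each buffer entry thus takes at most $\Gamma+2$ values, and $\Gamma\le M(1+T)^{1+\sigma}$ by (A1). $\square$

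For constant coefficients, the hypotheses reduce to a spectral condition.

**Corollary 5.2.** *Let $x_t=a(S)x_{t-1}+f_t$, where $\rho(a(z))\le1$ on $\mathbb T^d$ and $\rho(a(z_0))<1$ for some $z_0\in\mathbb T^d$. There are a carry filter and an integer $g$, depending only on $a$, for which the conclusions of Theorem 5.1 hold with $U_t=\mathcal I$. They hold for all $N$ and $T$, every power of two $\Delta$, and all initial data and forcing. The buffer takes $O(N^{-1}\log T)$ bits per value.*

*Proof.* Lemma 3.3 and (3.1) give (A1) with $\sigma=r-1+d/2$, and (A2) is trivial. Take $q$ from Lemma 3.2(ii), $R=\infty$, $\kappa=1$, and $M$ sufficiently large. Then every point is regular. $\square$

## 6. Storage Bounds for Arbitrary Compression Algorithms

We now allow any deterministic algorithm. Let $x_0=0$ and $x_t=Ax_{t-1}+f_t$ in $\mathbb R^n$, and fix a norm with unit ball $K$.

A *$B$-bit algorithm* starts from a fixed memory state $\omega_0$. At time $t$ it forms $\omega_t=\mathrm{enc}_t(\omega_{t-1},f_t)$, which takes at most $2^B$ values, and reports $\hat x_t=\mathrm{dec}_t(\omega_t)$. Both maps are arbitrary. The algorithm is *$\varepsilon$-accurate* if, for each $t\le T$, it achieves $\hat x_t-x_t\in\varepsilon K$ whenever $x_1,\dots,x_t\in K$.

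### 6.1. A lower bound

**Lemma 6.1.** *Suppose that $A$ has $D$ eigenvalues of modulus one, counted with multiplicity, and that $\varepsilon AK\subset\frac12K$. Every $\varepsilon$-accurate $B$-bit algorithm satisfies*
$$B\ge n\log\frac1{4\varepsilon}+D\log T .$$

*Proof.* Put $\hat x_0=0$. We choose memory states $\omega_t$ and sets of inputs $E_t$ recursively. The map $\mathrm{enc}_t(\omega_{t-1},\cdot)$ divides the set $-A\hat x_{t-1}+\frac12K$ into at most $2^B$ cells. Choose a cell $E_t$ whose closure satisfies
$$\operatorname{vol}\bar E_t\ge2^{-B-n}\operatorname{vol}K, \tag{6.1}$$
and let $\omega_t$ be the value of the map on $E_t$.

All inputs in $E_1\times\dots\times E_t$ produce the same memory states. By induction they also keep the trajectory in $K$, because
$$x_t=A(x_{t-1}-\hat x_{t-1})+(A\hat x_{t-1}+f_t)\in\tfrac12K+\tfrac12K.$$
Accuracy therefore gives, after taking closures,
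$$\sum_{s=1}^tA^{t-s}\bar E_s\subset\hat x_t+\varepsilon K. \tag{6.2}$$
In particular, each $\bar E_t$ lies in a translate of $\varepsilon K$. This settles the case $D=0$.

For $D\ge1$, let $V$ be the real invariant subspace belonging to the eigenvalues of modulus different from one. Let $\Pi$ be the orthogonal projection onto $V^\perp$, which has dimension $D$. Then $\Pi A=\bar A\Pi$ for a linear map $\bar A$ of $V^\perp$ with $|\det\bar A|=1$. Project (6.2) at $t=T$ and apply the Brunn–Minkowski inequality:
$$\sum_{s=1}^T(\operatorname{vol}_D\Pi\bar E_s)^{1/D}\le\varepsilon(\operatorname{vol}_D\Pi K)^{1/D}.$$
Hence $\operatorname{vol}_D\Pi\bar E_s\le(\varepsilon/T)^D\operatorname{vol}_D\Pi K$ for some $s$.

Among the sections of the symmetric convex body $K$ parallel to $V$, the central one has the largest volume. By Fubini's theorem,
$$\operatorname{vol}\bar E_s\le\varepsilon^nT^{-D}\operatorname{vol}_D(\Pi K)\operatorname{vol}_{n-D}(K\cap V).$$
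The Rogers–Shephard inequality [15] states that the product of the last two volumes is at most $\binom nD\operatorname{vol}K$, and hence at most $2^n\operatorname{vol}K$. Comparison with (6.1) proves the lemma. $\square$

### 6.2. The optimal rate

Let $A=a(S)$ be power-bounded, that is, $|a(z)^k|\le M$ for all $k\ge0$ and $z\in\mathbb T^d$. The *number of undamped wave families* is
$$\nu=\min_{z\in\mathbb T^d}\#\{\text{eigenvalues of }a(z)\text{ of modulus one, with multiplicity}\}.$$
For advection at a Courant number strictly between zero and one, the upwind and Lax–Wendroff schemes have $\nu=0$, while leapfrog has $\nu=r=2$.

**Theorem 6.2.** *Let $0<\varepsilon\le1/(2M)$, and let $B_*$ be the least number of bits of an $\varepsilon$-accurate algorithm in the root-mean-square norm. Then*
$$-2r\;\le\;\frac{B_*}{N^d}-r\log\frac1\varepsilon-\nu\log T\;\le\;C\Bigl(1+\frac{\log T}N\Bigr),$$
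*where $C$ depends only on $a$. The lower bound also holds in the maximum norm, provided that $\varepsilon\|A\|\le1/2$. If $\nu=0$, the upper bound also holds in the maximum norm, and fixed rate ZFP with carries attains it.*

*Proof.* The discrete Fourier transform shows that $A$ has at least $\nu N^d$ eigenvalues of modulus one. Both lower bounds follow from Lemma 6.1 with $n=rN^d$.

For $\nu=0$, use Corollary 5.2 with $\varepsilon/2<\Delta\le\varepsilon$. By (2.1), $B(y,\Delta)\le4^d\log(1/\varepsilon)+C$ whenever $\|y\|\le1$. This proves the last statement.

It remains to prove the root-mean-square upper bound. If $\nu=r$, round every value to a multiple of $\varepsilon/(MT)$ and count as in Step 4 below. So assume that $\nu<r$.

*Step 1: separating the undamped eigenvalues.* Let $\mathcal R$ be the ring of real Laurent polynomials. Define elements of $\mathcal R[\lambda]$ by
$$\chi(\lambda)=\det(\lambda I-a(z)),\qquad\chi^*(\lambda)=\det(I-\lambda a(z^{-1})).$$
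For $z\in\mathbb T^d$, the roots $\lambda_i$ of $\chi$ lie in the closed unit disk, and the roots of $\chi^*$ are the numbers $1/\bar\lambda_i$ with $\lambda_i\ne0$. The common roots are therefore exactly the eigenvalues of modulus one. Each has the same multiplicity in both polynomials.

Let $\chi_0$ be the monic greatest common divisor of $\chi$ and $\chi^*$ over the fraction field of $\mathcal R$. By Gauss's lemma, $\chi=\chi_0\chi_1$ and $\chi^*=\chi_0\chi_2$, with all factors in $\mathcal R[\lambda]$ and $\chi_1$ monic. By Bézout's identity, the ideal generated by $\chi_1$ and $\chi_2$ contains a nonzero element of $\mathcal R$. Choose $z_0\in\mathbb T^d$ at which this element does not vanish.

At every $z\in\mathbb T^d$, the roots of $\chi_0$ have modulus one. At $z_0$, a root of $\chi_1$ of modulus one would also be a root of $\chi_2$, which is impossible. Hence $\deg\chi_0=\nu$, and at $z_0$ all roots of $\chi_1$ lie in the open unit disk.

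*Step 2: a matrix filter.* Put $W(z)=\chi_0(a(z))$. Then $\chi_1(a)W=0$, and $W(z_0)$ has rank $r-\nu$. Choose index sets $I$ and $J$ of size $r-\nu$ with $\det W_{IJ}\ne0$ in $\mathcal R$.

Let $\rho_1(z)$ be the largest modulus of a root of $\chi_1$. Lemma 3.2(ii), applied to the companion matrix of $\chi_1$, gives a carry filter $q$ with $|q|\le C(1-\rho_1)$. By Lemma 3.2(i), some carry filter $H$ is divisible by $q^{r+1}\det W_{IJ}$. Define the matrix Laurent polynomial
$$Y=\frac H{\det W_{IJ}}\,W_{\bullet J}\operatorname{adj}(W_{IJ}),$$
where $W_{\bullet J}$ consists of the columns in $J$. The rows of $Y$ in $I$ form $H$ times the identity. Lemma 3.3 with $p=r+1$ gives
$$|a(z)^kY(z)|\le C(1+k)^{-2}\qquad\text{on }\mathbb T^d .$$

*Step 3: the algorithm.* Let $v=A\hat x_{t-1}+f_t$. Encode the components in $I$ with the carry encoder, using $U=\mathcal I$, buffer step $\tau/T$, and rounding to $\tau\mathbb Z$ in place of ZFP. This produces errors $u$ with $\|u\|\le\tau$. For the other $\nu$ components, store those of $v+Yu$ rounded to multiples of $\tau/T$. Altogether,
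$$\hat x_t=v+Yu+\zeta,\qquad\|\zeta\|\le\tau/T .$$
By Parseval's identity, the accumulated root-mean-square error is at most $C\tau\sum_{k\ge0}(1+k)^{-2}+M\tau\le C_1\tau$. Take $\tau=\varepsilon/C_1$.

*Step 4: counting.* The stored arrays have root-mean-square norm at most $C$. By volume comparison, for $\delta\le1$ the lattice $\delta\mathbb Z^{n'}$ has at most $(C/\delta)^{n'}$ such points. The buffer has $O(N^{d-1})$ entries with $O(T)$ values each. The number of bits is therefore at most
$$N^d\Bigl((r-\nu)\log\frac C\tau+\nu\log\frac{CT}\tau\Bigr)+CN^{d-1}\log T .\qquad\square$$

In particular, the damping hypothesis of Corollary 5.2 is necessary among power-bounded schemes. Without it, no deterministic encoder or format achieves that conclusion.

### 6.3. Independent blocks

Communication between blocks of bounded size is also necessary.

**Corollary 6.3.** *Let $A=a(S)$, suppose that $a(1,\dots,1)$ has an eigenvalue of modulus one, and let $\varepsilon\|A\|\le1/2$. Divide the grid into a regular array of equal boxes, each holding $V$ values. Suppose that an inline run applies the same deterministic $B$-bit compressor independently to each box. If it is $\varepsilon$-accurate in the maximum norm, then*
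$$\frac BV\ge\log\frac1{4\varepsilon}+\frac{\log T}V .$$
*If $a$ is dissipative in the sense of Kreiss and the boxes are rows of blocks along the first axis, then $B/V\le\log(1/\varepsilon)+C+C(\log T)/V$ is attainable.*

*Proof.* For forcing that repeats from box to box, the run is a $B$-bit algorithm on $\mathbb R^V$. The constant states give $D\ge1$, so Lemma 6.1 yields the lower bound.

For the upper bound, use Theorem 5.1 with $q=(1-z_1^4)^{2\mu}$ and $R=\infty$. Remove from $U_t$ a bounded number of blocks at the end of each row, so that no carry leaves its box. Each box then has $O(1)$ buffer entries. $\square$

## 7. Examples

### 7.1. The heat equation

Let $A=I+\lambda\sum_i(S_i-2I+S_i^{-1})$ with $0<\lambda\le1/(2d+2)$.

Without carries, the error can grow linearly. Stop ZFP at a plane $\Delta\le1$, start from the constant state $1$, and add $\Delta/4$ at each step. Negabinary truncation moves a coefficient to a multiple of $\Delta$ at distance at most $2\Delta/3$ [5]. Hence $1+\Delta/4$ is always returned as $1$, and the error at time $t$ is $t\Delta/4$.

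With carries, the short filter $H=(1-z_1^4)^3$ is enough.

**Proposition 7.1.** *For all $d$ and $N$, we have $\sum_{n\ge0}\|A^nH\|\le95/\lambda$. Thus the conclusions of Theorem 5.1 hold for this filter, with $\Lambda=95/\lambda$ in (5.1).*

*Proof.* Let $P=(S_1+2I+S_1^{-1})/4$. The operator $A-4\lambda P$ has nonnegative coefficients with sum $1-4\lambda$. By the binomial theorem,
$$\sum_n\|A^nH\|\le\sum_k|P^kH|_1\sum_{n\ge k}\binom nk(4\lambda)^k(1-4\lambda)^{n-k}=\frac1{4\lambda}\sum_k|P^kH|_1 .$$
For $i\ge1$, unimodality of the binomial coefficients gives $|(1-z_1)P^i|_1=2\binom{2i}i4^{-i}\le2/\sqrt{\pi i}$. Hence $|(1-z_1^4)P^i|_1\le\min(2,8/\sqrt{\pi i})$, and the bound $2$ also holds for $i=0$. Taking $i=\lfloor k/3\rfloor$, we obtain
$$\sum_k|P^kH|_1\le3\Bigl(48+512\,\pi^{-3/2}\sum_{i\ge6}i^{-3/2}\Bigr)\le380,$$
because $\sum_{i\ge6}i^{-3/2}\le2/\sqrt{5.5}$. $\square$

### 7.2. Smooth solutions at fixed rate

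Suppose that $x_t$ samples, at mesh width $h$, a function of $C^p$ norm at most one, and let $\Delta\ge h^p$. Row $i$ of $L$, counted from zero, annihilates polynomials of degree less than $i$. Taylor's theorem therefore gives the familiar decay $|c_\alpha|\le Ch^{\min(|\alpha|,p)}$.

Because the coefficients are ordered by $|\alpha|$, position $\alpha$ is counted in (2.1) in at most $(p-|\alpha|)_+\log(1/h)+C$ planes. There are at most $p\log(1/h)+3$ planes in all. Under the hypotheses of Theorem 5.1, a fixed rate of
$$4^{-d}\Bigl(p+\sum_\alpha(p-|\alpha|)_+\Bigr)\log\frac1h+C$$
bits per value, together with the buffer, keeps the error below $\Delta$ throughout the run. For second-order accuracy in three dimensions, this is $\frac7{64}\log(1/h)+C$.

### 7.3. Variable coefficients, boundaries, and nonlinear terms

Let $h=1/N$ and $T\le h^{-3}$, and let the time step be at most $h$. Suppose that the scheme, including any boundary or interface closures, is stable in $\ell^2$ over the run. Away from finitely many fixed compact smooth hypersurfaces, suppose that its coefficients sample uniformly smooth functions and lie within $O(h)$ of coefficients that are uniformly dissipative in the sense of Kreiss. A bounded domain is included by setting the coefficients to zero outside it.

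Take $\sigma=d/2$, $R=h^{-1/2}$, and $\kappa=6$. All but a fraction $O(h^{1/2})$ of the blocks are then clear. Theorem 5.1 applies, and the buffer takes $O(h^{1/2}\log(1/h))$ bits per value, which tends to zero.

For a nonlinear scheme, take $A_t$ to be the derivative of $G_t$ along the uncompressed run. If the second derivatives of $G_t$ are uniformly bounded in the maximum norm, then (A2) holds for $\Delta\le c/\Gamma$ with a constant $c>0$. Stability and regularity are then conditions on this linearization.

## 8. Conclusion

Accumulation of error in inline compression can be avoided whenever a constant-coefficient scheme satisfies the von Neumann condition and damps all components at some frequency. Carrying errors between blocks places them where the scheme removes them. Apart from a small buffer, the simulation can then be stored at the ZFP rate of its exact solution plus a constant. Under the hypotheses of Theorem 5.1, the same is true with variable coefficients and boundaries. For power-bounded constant-coefficient schemes, undamped wave families are the only obstruction, and each costs $\log T$ bits per grid point in the root-mean-square norm.

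The filter order in (3.2) and the resulting constants are not optimized, and Proposition 7.1 shows that much shorter filters can suffice. We have not run numerical experiments. The lower bounds concern deterministic algorithms with arbitrary forcing. Implicit schemes, and nonlinear schemes at tolerances well above $1/\Gamma$, are not covered by the present analysis.
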